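# Conditional Lower Bounds for Facial Escape Strategies in Maximizing Quadratic Forms over a Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local maximizer of a quadratic form over the standard simplex in $\mathbb R^n$ is given, with $k$ positive co-ordinates, together with a disjoint convex pivot block of size $m$. Bomze reduced the search for a better point to $km$ faces with $n-m$ vertices each. We determine how far polynomial-time preprocessing can shorten such a list of faces in the worst case, assuming $k+m\le n/2$ and NP ≠ RP. If $k\le n^{1-\varepsilon}$, not one face can be saved, and choosing among the $km$ faces at random is essentially optimal. For fixed $r$ and faces with $n-m-r$ vertices, $km\,n^r$ faces suffice and $km\,n^{r-\varepsilon}$ do not. For the maximum clique problem, in contrast, $k+m-1$ of the $km$ subproblems suffice.

**Key words:** Block pivoting, indefinite quadratic programming, facial decomposition, computational complexity, maximum clique.

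## 1. Introduction

We study the problem

$$x'Ax\to\max!\quad\text{subject to } x\in\Delta^n=\{x\in\mathbb R^n_+:e'x=1\},\tag{1.1}$$

where $A$ is a symmetric matrix, $'$ is transposition, and $e$ is the all-ones vector. Put $\mathcal V=\{1,\dots,n\}$. For $U\subseteq\mathcal V$, the face $\Delta_U$ consists of the points of $\Delta^n$ that vanish outside $U$. Its *order* is the cardinality $\#U$. Given a local solution $x$, we call $z\in\Delta^n$ *improving* if $z'Az>x'Ax$.

Bomze [3] escapes from a local solution with support of size $k$ by pivoting on a block of size $m$. This leaves $km$ problems of type (1.1), on faces of order $n-m$, which are treated recursively. One would like to discard some of them by inspecting the data, to try promising ones first, or to replace them by better faces.

We show that, for $k+m\le n/2$ and unless NP = RP, polynomial-time methods gain almost nothing in this way in the worst case. For $k\le n^{1-\varepsilon}$ the number $km$ is exactly optimal. Each of a fixed number of further dimensions costs a factor $n^{1-o(1)}$. Under the randomized exponential time hypothesis, a similar bound holds for up to a small power of $n$ further dimensions. The subproblems must be faces, but they may be chosen in any way from the data, for instance through semidefinite bounds or convexity tests like those of [13].

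It is known that verifying or finding a local solution of a quadratic program is hard [1], [11], and that (1.1) is hard even with one negative direction [16]. These results do not say how many subproblems are needed. Neither do lower bounds for formulations, such as [12], which concern one feasible region for all instances. We know of no earlier lower bound for data-dependent lists of faces.

The closest work shows that partial information on NP witnesses is hard to obtain [2], [5], [10], [14]. Lemma 3 is a variant of those results, and its proof uses the prefix search of [6] and the hashing estimate of [7]. The new ingredient is a quadratic form whose improving points record a hash value of a witness in the positions where they may vanish. These positions are so scattered that every face of low order is compatible with few hash values.

Section 2 defines selection rules and gives the upper bound. The quadratic form is built in Section 3, and the lower bounds follow in Section 4. Section 5 treats cliques.

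## 2. Selecting a Face after Block Pivoting

We start from the following result [3, Theorem 7], stated in terms of faces.

**THEOREM 1.** *Let $x$ be a local solution of (1.1) with support $S$. Let $T\ne\emptyset$ be disjoint from $S$, with $v'Av\ge0$ for all $v$ that vanish outside $T$ and satisfy $e'v=0$. If an improving point exists, then one lies on a face $\Delta_{U_{i,s}}$, where*

$$U_{i,s}=\bigl(\mathcal V\setminus(T\cup\{i\})\bigr)\cup\{s\},\qquad i\in S,\ s\in T.$$

Fix integer functions $k=k(n)\ge1$, $m=m(n)\ge1$ and $r=r(n)\ge0$, computable in time polynomial in $n$, with $k+m\le n/2$ and $r<n/2$ for large $n$. An *instance* is a rational triple $(A,x,T)$ as in Theorem 1, with $\#S=k$ and $\#T=m$.

A *selection rule of depth $r$* is a randomized algorithm that returns either an improving point or a set $U$ with $\#U\le n-m-r$. It *succeeds* if it returns an improving point or if $\Delta_U$ contains one. Its *success rate* $p(n)$ is the infimum of its success probability over the instances of order $n$ in which $x$ is not global. Uniform draws from finite ranges are allowed.

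**THEOREM 2.** *In time $n^{O(r+1)}$ times a polynomial in the input length, one can either find an improving point or list at most $km\,n^r$ faces of order $n-m-r$, one of which contains an improving point if any exists. Hence the success rate $1/(km\,n^r)$ is attainable.*

*Proof.* List all subsets of size $n-m-r$ of the sets $U_{i,s}$. Suppose that $\Delta_{U_{i,s}}$ contains an improving point. Let $y$ be a maximizer on this face with minimal support $W$. If $\#W\le n-m-r$, then $y$ lies on a listed face.

Otherwise $W$ omits fewer than $r$ elements of $U_{i,s}$. With $A_W$ the principal submatrix, $y$ solves the linear system $A_Wy_W=\mu e$, $e'y_W=1$. This system is nonsingular. Indeed, a nonzero solution of the homogeneous system would give $v\ne0$, supported in $W$, with $e'v=v'Av=y'Av=0$. Moving along $v$ would then produce a maximizer with smaller support. So $y$ is found by solving at most $km\,n^r$ linear systems. □

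For the lower bounds we need to know that a hash value of a hidden witness cannot be predicted. For an integer $P$, a *hash function* is a map

$$\varphi(u)=\beta+\sum_{j=1}^\nu\alpha_ju_j \bmod P,\qquad u\in\{0,1\}^\nu,\quad \alpha_j,\beta\in\mathbb Z_P.$$

**LEMMA 3.** *Let $\Phi$ be a Boolean circuit with $\nu$ inputs, and let $\rho,\xi>0$. Suppose that a randomized procedure, given $\varphi$, either correctly declares $\Phi$ satisfiable or returns a set $R\subseteq\mathbb Z_P$ with $\#R\le\rho P$. Suppose also that, if $\Phi$ accepts exactly one input $u^*$, then for every $\varphi$, with probability at least $\rho+\xi$, the procedure makes the declaration or returns a set containing $\varphi(u^*)$.*

*Then there is an algorithm that never accepts an unsatisfiable $\Phi$ and accepts a uniquely satisfiable $\Phi$ with probability at least $3/4$. Its number of calls to the procedure and its remaining running time are polynomial in the size of $\Phi$, in $P$ and in $1/\xi$.*

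*Proof.* Put $N=\lceil4P/\xi^2\rceil$. Starting from the empty string, we keep at most $N$ strings of length $\ell$, for $\ell=1,\dots,\nu$.

At stage $\ell$, form all one-bit extensions of the strings kept so far. Perform $O(\xi^{-2}\log(N\nu))$ independent trials. In each, draw $\beta,\alpha_1,\dots,\alpha_\ell$ uniformly, put $\alpha_j=0$ for $j>\ell$, and call the procedure. Accept if it makes the declaration. Otherwise keep the $N$ extensions $u$ for which $\varphi(u)\in R$ occurred most often. After the last stage, accept if $\Phi$ accepts a string that was kept. An unsatisfiable circuit is never accepted.

Let $q(u)$ be the probability that a trial returns a set containing $\varphi(u)$. Take any $N$ distinct strings of length $\ell$, and let $N_\pi$ of them have hash value $\pi$. Their hash values are uniform and pairwise independent, so $N_\pi$ has mean $N/P$ and variance at most $N/P$. At most $\rho N+\sum_\pi|N_\pi-N/P|$ of the strings are mapped into $R$. Therefore the average of $q$ over them is at most

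$$\rho+\sqrt{P/N}\le\rho+\xi/2.$$

Hence fewer than $N$ strings have $q(u)>\rho+\xi/2$.

Suppose that the prefix of $u^*$ is among the extensions. Consider the events $\varphi(u)\in R$ for all extensions $u$, and the event in the hypothesis. By Hoeffding's inequality, with probability at least $1-1/(4\nu)$ all their frequencies differ from their probabilities by less than $\xi/4$. Then either we accept, or the prefix of $u^*$ has frequency above $\rho+3\xi/4$. In the latter case it beats every string with $q(u)\le\rho+\xi/2$, so it is kept. A union bound over the stages finishes the proof. □

We combine this with the theorem of Valiant and Vazirani [15]. A 3-CNF formula in $\nu$ variables can be turned, in randomized polynomial time, into a circuit $\Phi$ of size $\nu^{O(1)}$ with $\nu$ inputs. If the formula is unsatisfiable, so is $\Phi$. Otherwise $\Phi$ is uniquely satisfiable with probability $\Omega(1/\nu)$. Thus a procedure as in Lemma 3 for these circuits decides 3-SAT with one-sided error, after $O(\nu)$ repetitions.

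## 3. From Circuits to Improving Points with Scattered Zeros

Put $t=r+3$, and let $B\ge2$ be an integer with $\sqrt n\le B\le n$. A *pattern* is a triple $(i,s,c)$ with

$$0\le i<k,\qquad 0\le s<m,\qquad c=(c_0,\dots,c_{t-1})\in\{0,\dots,B-1\}^t.$$

There are $P=kmB^t$ patterns. We identify them with $\mathbb Z_P$ by mixed-radix expansion.

Given $\Phi$ and $\varphi$, build a circuit of NAND gates that computes $\Phi(u)$ and the binary digits of the pattern $\varphi(u)$. Introduce a 0/1 unknown for each input and each gate, and a 0/1 slack for each gate. A gate with inputs $w_1,w_2$, output $w_3$ and slack $w_4$ is described by $w_1+w_2+2w_3-w_4=2$. Add the equation stating that $\Phi$ outputs 1. Finally, give each unknown $w_g$ a partner $w_{g^*}$ that represents its complement.

We obtain $G$ unknowns $w_1,\dots,w_G$, where $G$ is bounded by a fixed polynomial in the size of $\Phi$ and $\log P$. They are subject to

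$$w_g+w_{g^*}=1,\qquad a_j'w=b_j.\tag{3.1}$$

There are at most $G$ equations of the second kind, with integer data, $\|a_j\|_1\le5$ and $|b_j|\le2$. The 0/1 solutions correspond to the inputs accepted by $\Phi$. Throughout this section assume that

$$8tG^2B\le n.\tag{3.2}$$

Choose a prime $p_0$ with $G<p_0\le2G$. Assign to each pattern the *labels*

$$\lambda_0=i,\qquad\lambda_g=\sum_{j=0}^{t-1}(g^j\bmod p_0)\,c_j\quad(1\le g\le G).\tag{3.3}$$

Through the binary digits of $i$ and the $c_j$, each label is a linear form $\lambda_g(w)$ with nonnegative coefficients. Their sum is less than $2k$ for $g=0$, and less than $4tGB$ otherwise. In both cases it is at most $n$.

For $0\le s<m$ define a linear form $H_s(w)$ as follows. For each binary digit of the second component of the pattern, let $w_g$ be its unknown. Take $w_g$ if that digit of $s$ is 0, take $w_{g^*}$ if it is 1, and add up. At a 0/1 solution, $H_s$ counts the digits in which $s$ differs from the computed second component.

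Choose disjoint sets $S$ and $T$ of sizes $k$ and $m$. By (3.2), the remaining indices can be partitioned into $G$ *chains*, each with at least $4tGB$ elements. We regard $S$ as chain 0. Number the elements of $T$ and of each chain from 0. Write $z_s$ for the co-ordinates of $z$ in $T$, and $z_{g,l}$ for those in chain $g$. Put

$$w_g=z_{g,0}\ \ (g\ge1),\qquad\tau=\sum_{s\in T}z_s,\qquad\sigma=\sum_lz_{0,l},\qquad\omega=e'z-\sigma.$$

Let $\zeta=1/(40n)$, $K_0=1$, and $K_g=\zeta^{-6}$ for $g\ge1$. For consecutive positions $l,l+1$ of chain $g\ge0$, put

$$D_{g,l}=K_g(z_{g,l+1}-z_{g,l})-(2l+1)\tau+2\lambda_g(w).$$

When $\tau=1$, the equations $D_{g,l}=0$ place the co-ordinates of chain $g$ on a parabola with its minimum at $\lambda_g(w)$. Define the quadratic form

$$\begin{aligned}F(z)={}&\sum_{\{g,g^*\}}\Bigl[w_gw_{g^*}+\zeta^{-9}(w_g+w_{g^*}-\tau)^2\Bigr]+\sum_j(a_j'w-b_j\tau)^2\\&+\sum_{s\in T}z_sH_s(w)+\sum_{g,l}D_{g,l}^2+\zeta^6\sigma\omega-\zeta^2\tau^2.\end{aligned}\tag{3.4}$$

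All terms but the last are nonnegative on $\mathbb R^n_+$.

Write $F(z)=z'Mz$ with $M$ symmetric. Then $2\zeta^{-6}M$ is an integer matrix with entries bounded by a fixed polynomial in $n$. Put $A=\gamma ee'-2\zeta^{-6}M$, where $\gamma$ is the largest of these entries, and let $x$ be the barycentre of $\Delta_S$. Since $F(x)=0$, a point $z\in\Delta^n$ is improving exactly when $F(z)<0$.

**LEMMA 4.**

(a) *The triple $(A,x,T)$ is an instance, and $x$ is a strict local solution. Moreover, $T$ is the support of a local minimizer of $z'Az$ on $\Delta_{\mathcal V\setminus S}$.*

(b) *If $\Phi$ is satisfiable, an improving point exists.*

(c) *For every improving point $z$, some input $u$ accepted by $\Phi$ has the following property. If $\varphi(u)$ has second component $s^\circ$ and labels $\lambda_g^\circ$, then $z_{s^\circ}>0$, and $z_{g,l}>0$ for all $g\ge0$ and all $l\ne\lambda_g^\circ$.*

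*Proof.* (a) Since $\tau\le\omega$, we have $F(z)\ge\omega(\zeta^6\sigma-\zeta^2\omega)$. This is positive near $x$ if $\omega>0$. If $\omega=0$, then $F(z)=\sum_l(z_{0,l+1}-z_{0,l})^2$, which vanishes on $\Delta_S$ only at $x$. So $x$ is a strict local solution.

On vectors supported in $T$ we have $F=f\tau^2$, with a constant $f\ge\zeta^{-9}-1$. Hence $v'Av=0$ for all such vectors with $e'v=0$.

Now let $s\in T$ and $h\notin S\cup T$. The terms with weight $\zeta^{-9}$ contribute at most 0 to $M_{sh}$. The others contribute at most $11n+2n^2(\zeta^{-6}+2n)<\zeta^{-8}$. Thus $M_{sh}<f-1$. For $y\in\Delta_T$ and $v\in\Delta_{\mathcal V\setminus(S\cup T)}$ it follows, uniformly in $y$ and $v$, that

$$F((1-\theta)y+\theta v)\le f-2\theta+O(\theta^2)\qquad(\theta\downarrow0).$$

So the barycentre of $\Delta_T$ is a local maximizer of $F$ on $\Delta_{\mathcal V\setminus S}$.

(b) Let $w^\circ$ be a 0/1 solution of (3.1), and let $s^\circ$ be the second component of its pattern. Put $\kappa=\zeta^4$ and $w=(1-2\kappa)w^\circ+\kappa e$. Set $z_{s^\circ}=1$, set the other co-ordinates in $T$ to zero, and put

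$$z_{0,l}=(l-\lambda_0(w))^2,\qquad z_{g,l}=w_g+\zeta^6\bigl(l^2-2l\lambda_g(w)\bigr)\quad(g\ge1).$$

As $0\le\lambda_g(w)\le n$, we have $0\le\kappa-\zeta^6n^2\le z_{g,l}\le2$ for $g\ge1$. Also $\sigma\le n^3$ and $\omega\le2n$.

All $D_{g,l}$ vanish, as do the terms with weight $\zeta^{-9}$. Each of the first three sums in (3.4) is at most $n\kappa$. Therefore

$$F(z)\le3n\zeta^4+2n^4\zeta^6-\zeta^2<0,$$

and $z/e'z$ is improving.

(c) If $F(z)<0$, then $\tau>0$. Rescale $z$ so that $\tau=1$. Each nonnegative term of (3.4) is then below $\zeta^2$. In every pair, one of $w_g,w_{g^*}$ is below $\zeta$, and their sum is within $\zeta$ of 1. So there is a 0/1 vector $w^\circ$ with $w_g^\circ+w_{g^*}^\circ=1$ and $\|w-w^\circ\|_\infty<2\zeta$.

The integers $a_j'w^\circ-b_j$ have modulus below $11\zeta<1$, so they vanish. Thus $w^\circ$ comes from an accepted input $u$.

For $s\ne s^\circ$ we have $H_s(w)\ge1-2\zeta\ge1/2$. Hence $\sum_{s\ne s^\circ}z_s<2\zeta^2<1$, which gives $z_{s^\circ}>0$.

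Finally, $|\lambda_g(w)-\lambda_g^\circ|\le2\zeta n=1/20$ and $|D_{g,l}|<\zeta$. Therefore

$$\bigl|K_g(z_{g,l+1}-z_{g,l})-2(l-\lambda_g^\circ)-1\bigr|<1.$$

The sequence $(z_{g,l})_l$ is thus strictly decreasing up to position $\lambda_g^\circ$ and strictly increasing afterwards. Being nonnegative, it can vanish only at that position. □

Say that $U\subseteq\mathcal V$ *serves* a pattern $(i,s,c)$ if $s\in U$ and every index outside $U\cup T$ is one of the positions $(g,\lambda_g)$, $0\le g\le G$. By Lemma 4(c), if $\Delta_U$ contains an improving point, then $U$ serves $\varphi(u)$ for some accepted input $u$.

**LEMMA 5.** *A set $U$ with $\#U\le n-m-r$ serves at most a fraction*

$$\rho=\frac1{m\,\min\{k,B\}\,B^r}\le\frac{(n/B)^{r+1}}{km\,n^r}\tag{3.5}$$

*of the patterns. Each set $U_{i,s}$ serves exactly a fraction $1/(km)$.*

*Proof.* Draw a pattern uniformly. The labels of any $d$ distinct chains $g\ge1$ take prescribed values with probability at most $B^{-\min\{d,t\}}$. It suffices to see this for $d\le t$. The coefficients of $c_0,\dots,c_{d-1}$ in (3.3) then form a Vandermonde matrix modulo $p_0$ with distinct nodes. This matrix is nonsingular, so the labels and the other $c_j$ determine $c_0,\dots,c_{d-1}$.

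Let $j=\#(U\cap T)$. Then $U$ omits at least $r+j$ indices outside $T$. We may assume that $j\ge1$ and that these indices lie in distinct chains, since otherwise $U$ serves nothing.

If one of them lies in $S$, the fraction served is at most $(j/m)k^{-1}B^{-\min\{r+j-1,t\}}$. If none does, it is at most $(j/m)B^{-\min\{r+j,t\}}$. As $t=r+3$, both bounds are at most

$$\rho\, j\,B^{-\min\{j-1,2\}}.$$

This is at most $\rho$, because $j\le2^{j-1}$ and $j\le n\le B^2$.

The inequality in (3.5) follows from $\min\{k,B\}\ge kB/n$. The set $U_{i,s}$ serves exactly the patterns with first components $i$ and $s$. □

## 4. Guessing Is Nearly Optimal; The Lower Bounds

The randomized exponential time hypothesis (cf. [8]) says that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT with $\nu$ variables in time $O(2^{c_0\nu})$.

**THEOREM 6.** *Let $k+m\le n/2$, and fix $\varepsilon,c>0$.*

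(a) *Assume NP ≠ RP and $k\le n^{1-\varepsilon}$. No polynomial-time rule of depth 0 satisfies*

$$p(n)\ge\frac{1+n^{-c}}{km}\quad\text{for all large }n.$$

*The condition $k\le n^{1-\varepsilon}$ can be dropped for rules that choose among the sets $U_{i,s}$.*

(b) *Assume NP ≠ RP, and let $r$ be constant. No polynomial-time rule of depth $r$ satisfies*

$$p(n)\ge\frac{n^\varepsilon}{km\,n^r}\quad\text{for all large }n.$$

(c) *There is an absolute constant $C$ with the following property. Assume the randomized exponential time hypothesis. Let $r(n)\le r(n+1)\le r(n)+1$, put $\Lambda=(r+3)\log_2n$, and suppose that $\Lambda^{2C}\le n$ for large $n$. No rule of depth $r$, with running time as in Theorem 2, satisfies*

$$p(n)\ge\frac{\Lambda^{C(r+1)}}{km\,n^r}\quad\text{for all large }n.$$

*All three statements remain true if $p(n)$ refers only to instances in which $A$ has polynomially bounded nonnegative integer entries, $x$ is a strict local solution, and $T$ is the support of a local minimizer on $\Delta_{\mathcal V\setminus S}$.*

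The last condition means that $T$ is a possible outcome of the anti-greedy step in [3, Section 4].

*Proof.* Suppose that such a rule exists. Let $\Phi$ be a circuit obtained from a 3-CNF formula in $\nu$ variables as in Section 2. We choose $n$ and $B$ below so that (3.2) holds.

Given $\varphi$, construct the instance of Section 3 and apply the rule. If it returns an improving point, declare $\Phi$ satisfiable; this is correct by Lemma 4(c). If it returns $U$, let $R$ be the set of patterns served by $U$. By Lemma 5, $\#R\le\rho P$.

If $\Phi$ accepts exactly one input $u^*$, then $x$ is not global, by Lemma 4(b). Whenever the rule succeeds, we either make the declaration or have $\varphi(u^*)\in R$. So Lemma 3 applies for any $\xi>0$ with $p(n)\ge\rho+\xi$.

(a) Put $\delta=\min\{\varepsilon,1/2\}$ and $B=\lceil n^{1-\delta}\rceil$. Take $n=\nu^D$, where the integer constant $D$ is so large that $G\le n^{\delta/4}$ for large $\nu$. Then (3.2) holds for large $\nu$. As $k\le B$, we have $\rho=1/(km)$. For a rule that chooses among the $U_{i,s}$, the last assertion of Lemma 5 permits this value of $\rho$ without the condition on $k$. Take $\xi=n^{-c}/(km)$. Both $P$ and $1/\xi$ are polynomial in $\nu$, so NP = RP.

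(b) Proceed in the same way with $\delta=\min\{1/2,\varepsilon/(2r+2)\}$. By (3.5), $\rho\le n^{\varepsilon/2}/(km\,n^r)$. Hence $p(n)\ge2\rho$ for large $n$, and we may take $\xi=\rho\ge1/P$. Again NP = RP.

(c) Choose the least $n$ with $\Lambda^2\ge\nu$. The condition on $r$ gives $\Lambda=O(\sqrt\nu)$. For $B\le n$ we have $P\le n^{r+5}\le2^{2\Lambda}$. Hence $G\le\Lambda^{C_1}$ for large $\nu$, with an absolute constant $C_1$.

Put $C=2C_1+2$ and $B=\lceil2n/\Lambda^C\rceil$. Then $\sqrt n\le B\le3n/\Lambda^C$. Since $t\le\Lambda$, condition (3.2) holds once $\Lambda\ge24$. By (3.5), $p(n)\ge2\rho$, and we take $\xi=\rho$. The total running time is $2^{O(\Lambda)}=2^{O(\sqrt\nu)}$, contrary to the hypothesis.

The final assertion holds because the rule was applied only to the instances of Lemma 4. □

A *list algorithm* either finds an improving point or lists faces, one of which contains an improving point if any exists.

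**COROLLARY 7.** *Assume NP ≠ RP and $k+m\le n/2$, and fix $\varepsilon>0$. Consider a polynomial-time list algorithm.*

(a) *If its faces have order at most $n-m$, where $km\ge2$ and $k\le n^{1-\varepsilon}$, then its worst-case list has at least $km$ members for infinitely many $n$.*

(b) *If its faces have order at most $n-m-r$, where $r\ge1$ is constant, then its worst-case list has more than $km\,n^{r-\varepsilon}$ members for infinitely many $n$.*

*Proof.* Choosing uniformly from a list of at most $N$ faces gives success rate at least $1/N$. Apply Theorem 6, using $1/(km-1)\ge(1+n^{-2})/(km)$ for (a). □

By Theorem 2, the count in (a) and the exponent in (b) are best possible.

The corollary also covers polynomial-time adaptive searches that test one face after another and learn only whether it contains an improving point. Running such a search with all answers negative produces a list. The corollary does not cover searches that use the optimal solutions of unsuccessful subproblems, or an oracle for further local solutions. Nor does it cover subproblems other than faces, such as those obtained by branching on complementarity conditions [4].

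## 5. Application: Subproblems in the Maximum Clique Problem

Let $S$ be a maximal clique of size $k$ in a graph on $\mathcal V$, and let $T$ be a disjoint independent set of size $m$. Theorem 9 of [3] searches for a larger clique in the $km$ subgraphs induced by the sets $U_{i,s}$. Here the product $km$ can be replaced by a sum, and each further dimension costs only a factor of two.

**THEOREM 8.** *In polynomial time one can select $k+m-1$ of the sets $U_{i,s}$, one of which contains a clique larger than $S$ if any exists. For fixed $r$, one can in polynomial time either find a larger clique or list at most $2^r(k+m-1)$ sets of size $n-m-r$ with the same property.*

*Proof.* By maximality, each $s\in T$ has a non-neighbour $i(s)\in S$. Fix $s_0\in T$. Select $U_{i(s),s}$ for all $s\in T$, and $U_{i,s_0}$ for all $i\in S\setminus\{i(s_0)\}$.

A larger clique containing some $s\in T$ lies in $U_{i(s),s}$. A larger clique disjoint from $T$ omits some $i\in S$, again by maximality, and so lies in $U_{i,s_0}$.

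For the second assertion, repeat the following $r$ times for all current sets. If a set is a clique, return it or discard it according to its size. Otherwise choose two non-adjacent vertices in it, and replace it by the two sets obtained by deleting one of them. □

Lemma 3 shows that the sum is close to optimal among these subproblems.

**THEOREM 9.** *Assume NP ≠ RP. Fix $0<\delta<1/2$ and $0<\varepsilon\le\delta/2$, and let $n^\delta\le k\le n^{1-\delta}$ and $m\le n^{1-\delta}$. No polynomial-time algorithm, for all large $n$, either finds a larger clique or lists fewer than $m+\lfloor kn^{-\varepsilon}\rfloor-1$ of the sets $U_{i,s}$, one of which contains a larger clique if any exists.*

*Proof.* Put $a=\lfloor n^\varepsilon\rfloor$, $b=\lfloor k/a\rfloor$ and $P=m+b-1$. Given $\Phi$, let $n$ be a sufficiently large fixed power of its size.

For a hash function $\varphi$ and $\pi\in\mathbb Z_P$, express the condition "$\Phi$ accepts some $u$ with $\varphi(u)=\pi$" as the satisfiability of a 3-CNF formula. Repeat clauses until there are exactly $a$. Karp's reduction [9] gives a graph with at most $3a$ vertices and clique number at most $a$, with equality exactly when the formula is satisfiable. Add an apex adjacent to all its vertices, and call the result $\mathcal H_\pi$.

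Take a clique $S$ of size $k$ containing disjoint blocks $S_1,\dots,S_b$ of size $a$. Assign $S_1$ to $m$ of the graphs $\mathcal H_\pi$, and let their apices form $T$. Assign $S_2,\dots,S_b$ to the remaining graphs, one each. Join each $\mathcal H_\pi$ to all vertices of $S$ outside its block, and add no other edges. For large $n$ this uses $k+P(3a+1)\le n$ vertices at most. Pad with isolated vertices to order $n$.

Now $S$ is a maximal clique and $T$ is independent. A clique larger than $S$ consists of a clique of size $a+1$ in some $\mathcal H_\pi$, including the apex, and of all vertices of $S$ outside the block of $\mathcal H_\pi$. It lies in $U_{i,s}$ only if $i$ belongs to that block and, when the block is $S_1$, $s$ is the apex. Hence each $U_{i,s}$ is compatible with at most one value of $\pi$.

The supposed algorithm lists at most $P-1$ sets. Choose one at random and return the set $R$ of compatible values. If the algorithm finds a larger clique instead, declare $\Phi$ satisfiable. Since $1/(P-1)\ge1/P+1/P^2$, Lemma 3 applies with $\rho=1/P$ and $\xi=1/P^2$. Thus NP = RP. □
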